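\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\lin}[1]{\mathcal{L}(#1)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\FH}{\mathcal{F}}
\newcommand{\dbar}{\overline{\partial}}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Perturbations compact up to finitely many inputs]{Perturbations of controlled systems that are compact up to finitely many inputs}
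\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a linear system on a Hilbert space, with an admissible control operator and input space $U$, which is exactly controllable in time $T_0$. We add to its generator a bounded operator whose effect on the input map is compact except along $m<\infty$ directions of $U$. When $\dim U<\infty$, every bounded operator qualifies. We describe the set of reachable states, which need not be closed, in every time $T>\min(m+1,\dim U)\,T_0$. It consists of the targets for which a stationary equation of Fattorini-Hautus type has smooth square integrable solutions, and its closure is the orthogonal complement of the unobservable root vectors. The factor $\min(m+1,\dim U)$ is optimal. The case $m=0$ gives the theorem of Duprez and Olive on compact perturbations. We also show that their theorem holds at $T=T_0$ for one input, and may fail at that time for two.
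\end{abstract}

\maketitle

\section{Introduction and main results}

This article is concerned with the states that an exactly controllable system can still reach once its generator has been perturbed.
Small bounded perturbations preserve exact controllability \cite{DR77}.
For large ones, the reference result is due to Duprez and Olive \cite[Theorem 1.2]{DO18}.
If the unperturbed system is exactly controllable in time $T_0$ and the perturbation is compact, then the reachable states in any time $T>T_0$ are those orthogonal to a finite dimensional space, which is computed from the Fattorini-Hautus test.
Olive recently obtained a counterpart for null controllability in Banach spaces \cite{O26}, and Charaf and Triki treated some relatively compact perturbations of skew-adjoint generators under spectral and commutator conditions \cite{CT25}.
The abstract theorems of \cite{DO18,O26} proceed by reduction to a finite dimensional obstruction.
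The compactness needed for this reduction is a real constraint.
For one-dimensional hyperbolic systems, for instance, it leads to excluding couplings of order zero between equations with the same speed (see \cite{HO21} and \cite[Remark 4.4]{HO26}).
Without compactness, the reachable set may fail to be closed, it may have infinite codimension, and it may keep growing long after $T_0$.
We show that it can nevertheless be completely described, after an explicit and optimal time, as long as compactness is lost for finitely many inputs only (Theorem \ref{thm main} below).
In particular, for systems with finitely many inputs the compactness assumption can be dropped altogether.
We then turn to the time $T_0$ itself for compact perturbations (Theorem \ref{thm crit} below).

We first fix the notation, referring to \cite{TW09} for the standard facts.
Let $H \neq \ens{0}$ and $U$ be complex Hilbert spaces.
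Let $A$ generate a $C_0$-semigroup $(S_A(t))_{t\ge0}$ on $H$, and let $B \in \lin{U,D(A^*)'}$ be admissible for $A$.
We regard $A$ also as an element of $\lin{H,D(A^*)'}$, and identities that involve $B$ are understood in $D(A^*)'$.
The input map of the system $y'=Ay+Bu$ is
$$\Phi_T u=\int_0^T S_A(t)Bu(t)\,dt, \qquad \Phi_T \in \lin{L^2(0,T;U),H}.$$
We have reversed time here, so that $\Phi_Tu$ is the state reached from rest with the control $u(T-\cdot)$.
The set of reachable states in time $T$ is $\range\Phi_T$.
The pair $(A,B)$ is exactly (resp.\ approximately) controllable in time $T$ if this set is equal to $H$ (resp.\ dense in $H$).

Now let $A_0$ be a generator, let $B$ be admissible for $A_0$, and let $K \in \lin{H}$.
Then $A_K=A_0+K$ is a generator for which $B$ is admissible.
From now on $\Psi_T$ and $\Phi_T$ denote the input maps of $(A_0,B)$ and $(A_K,B)$, respectively.
As in \cite{DO18}, we set
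$$\sigma_F=\ens{\lambda\in\C : \ \ker(\lambda-A_K^*)\cap\ker B^*\neq\ens{0}},$$
$$E_\lambda=\Big\{z\in\bigcup_{j\ge1}\ker(\lambda-A_K^*)^j : \ B^*(\lambda-A_K^*)^jz=0 \text{ for all } j\ge0\Big\}.$$
The Fattorini-Hautus test \cite{F66} is the condition $\sigma_F=\emptyset$.

We need a version of this test for an individual target.
For $a>0$ let $\Sigma_a=\ens{\lambda\in\C : |\re\lambda|<a}$.
Let $W(\Sigma_a)$ be the space of maps $\Sigma_a\to H\times U$ that are $C^\infty$ in the real sense and whose partial derivatives of all orders $j \ge 0$ are square integrable on $\Sigma_a$.
No holomorphy is required.
We denote by $\FH$ the set of $y^1\in H$ such that, for every $a>0$, the equation
\begin{equation}\label{FH eq}
(\lambda-A_K)\xi(\lambda)+Bv(\lambda)=y^1, \qquad \lambda\in\Sigma_a,
\end{equation}
has a solution $(\xi,v)\in W(\Sigma_a)$.
This condition does not involve time.
It can be checked locally in $\lambda$, because local solutions can be glued by a partition of unity.

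Our main result is the following.

\begin{theorem}\label{thm main}
Let $A_0$, $B$ and $K\in\lin{H}$ be as above. Assume that:
\begin{enumerate}[(i)]
\item\label{hyp1} $(A_0,B)$ is exactly controllable in some time $T_0>0$.
\item\label{hyp2} There is an orthogonal decomposition $U=U_1\oplus U_2$, with $m=\dim U_1<\infty$, such that the restriction of $\Phi_{T_0}-\Psi_{T_0}$ to $L^2(0,T_0;U_2)$ is compact.
\end{enumerate}
Set $\nu=\min(m+1,\dim U)$. Then:
\begin{enumerate}[(a)]
\item\label{item a} We have
$$\range\Phi_T=\FH, \qquad \forall T>\nu T_0.$$
\item\label{item b} The set $\sigma_F$ lies in a vertical strip and has no accumulation point in $\C$, each $E_\lambda$ is finite dimensional, and
$$\overline{\FH}=\Big(\bigoplus_{\lambda\in\sigma_F}E_\lambda\Big)^\perp.$$
\item\label{item c} Let $\Pi$ be the orthogonal projection onto this subspace. Then $\FH$ is closed if and only if, for every $a>0$, there is $C>0$ such that
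\begin{equation}\label{FH Pi}
\norm{\Pi z}\le C\big(\norm{\Pi(\lambda-A_K^*)z}+\norm{B^*z}\big), \qquad \forall\lambda\in\Sigma_a,\ \forall z\in D(A_K^*).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem cases}
Assumption \ref{hyp2} covers the following three situations.

If $K$ is compact, it holds with $m=0$ by \cite[Lemma 2.3]{DO18}, and $\nu=1$.
In this case $\Phi_{T_0}$ is a compact perturbation of a surjection, so its range is closed and of finite codimension.
The same is then true of $\FH \supset \range \Phi_{T_0}$, and \ref{item a} and \ref{item b} give \cite[Theorem 1.2]{DO18}.

If $\dim U<\infty$, it holds for \emph{every} $K\in\lin{H}$, with $U_2=\ens{0}$ and $\nu=\dim U$.
For a single input, the range of times is thus still $T>T_0$.

If $(A_0,B)$ is the direct sum of two systems on $H_1\oplus H_2$, the first of which has $m$ inputs, it holds whenever the restriction of $K$ to $H_2$ is compact.
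This follows from \eqref{duhamel} below and dominated convergence.
Nothing is required of $K$ on $H_1$.
\end{remark}

Theorem \ref{thm main} immediately gives the following criteria.

\begin{corollary}\label{cor}
Assume \ref{hyp1} and \ref{hyp2}, and let $T>\nu T_0$.
Then $(A_K,B)$ is approximately controllable in time $T$ if and only if $\sigma_F=\emptyset$.
It is exactly controllable in time $T$ if and only if, for every $a>0$, there is $C>0$ such that
\begin{equation}\label{FH unif}
\norm{z}\le C\big(\norm{(\lambda-A_K^*)z}+\norm{B^*z}\big), \qquad \forall\lambda\in\Sigma_a,\ \forall z\in D(A_K^*).
\end{equation}
\end{corollary}

For compact perturbations, \cite{DO18} does not decide when the Fattorini-Hautus test suffices at the time $T_0$ itself.
Our second result shows that it always does when there is a single input.

\begin{theorem}\label{thm crit}
Assume \ref{hyp1}, that $\dim U=1$, and that $\Phi_{T_0}-\Psi_{T_0}$ is compact (which is the case if $K$ is compact). Then
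$$\range\Phi_{T_0}=\Big(\bigoplus_{\lambda\in\sigma_F}E_\lambda\Big)^\perp.$$
\end{theorem}

\begin{remark}
The restrictions in these statements are needed, as we show in Section \ref{sect comments}.
The factor $\nu$ cannot be replaced by a smaller one.
Without \ref{hyp2}, a system with $\sigma_F=\emptyset$ may fail to be approximately controllable in any time.
Theorem \ref{thm crit} is false for general bounded $K$, and it is false for $\dim U=2$ even when $K$ has rank one.
\end{remark}

Several earlier works are related to these results.
Inequalities such as \eqref{FH unif} were introduced by Russell and Weiss \cite{RW94}.
They are known to be sufficient under structural assumptions, for instance for skew-adjoint generators \cite{M05} and for diagonal systems with finitely many outputs \cite{JZ01}.
We make no assumption of this kind, and our time does not depend on $K$ or on the constant in \eqref{FH unif}.
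Chitour, Fueyo, Mazanti and Sigalotti bounded the control time by a Cayley-Hamilton argument for difference delay equations and for the corresponding hyperbolic systems \cite{CFMS22,CFMS23}.
They also use B\'ezout identities, following Yamamoto \cite{Y89}.
Our Lemma \ref{lem bezout} plays a similar role, although an abstract system has no characteristic matrix to start from.
Describing states through holomorphic solutions of \eqref{FH eq} goes back to Hautus \cite{H80}, see also \cite{Z89}.
Concerning the critical time, Coron, Hu and Olive \cite{CHO16} proved that the test suffices for a transport equation with a particular class of integral kernels.
A difference between one and two controls at the optimal time was observed for hyperbolic systems by Coron and Nguyen \cite{CN19}.

Section \ref{sect proofs} contains the proofs of the two theorems.
Section \ref{sect example} applies them to a transport equation with an arbitrary bounded nonlocal term.
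Section \ref{sect comments} discusses optimality and a variant for groups.
A trace norm estimate is proved in Appendix \ref{appendix}.

\section{Proofs of the results}\label{sect proofs}

In this section we assume \ref{hyp1} and \ref{hyp2}.
We write $A=A_K$, $S=S_{A_K}$, $\lambda=\alpha+i\beta$ and $\alpha_+=\max(\alpha,0)$.

The proof of Theorem \ref{thm main} \ref{item a} rests on the solutions of $(\lambda-A)\eta+Bw=0$, which correspond to exponential trajectories.
We show that every target in $\FH$ is a superposition of such states $\eta$.
We also show that each $\eta$ can be reached from rest, at a cost governed by the inverse of a Fredholm determinant.
An integration by parts in $\overline{\lambda}$ then takes care of the zeros of this determinant.

We begin with two identities.
If $y$ and $y_0$ solve the perturbed and unperturbed systems with the same initial state and the same control, then
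\begin{equation}\label{duhamel}
y(t)-y_0(t)=\int_0^tS(t-s)Ky_0(s)\,ds.
\end{equation}
Next, for a square integrable function $u$ on $(0,T)$ and $\lambda\in\C$, set
$$V_\lambda u(t)=\int_t^Te^{\lambda(s-t)}u(s)\,ds, \qquad \ell_\lambda u=\int_0^Te^{\lambda s}u(s)\,ds.$$
The function $\psi=V_\lambda u$ satisfies $\psi'+\lambda\psi=-u$, $\psi(T)=0$ and $\psi(0)=\ell_\lambda u$.
Moreover $\norm{V_\lambda}+\norm{\ell_\lambda}\le Ce^{T\alpha_+}$.
Testing against $z\in D((A^*)^2)$ and integrating by parts, we obtain
\begin{equation}\label{ibp}
\Phi_Tu=-(\lambda-A)\Phi_TV_\lambda u+B\ell_\lambda u, \qquad \forall u \in L^2(0,T;U).
\end{equation}
The same identity holds with $\Psi_T$ and $A_0$ in place of $\Phi_T$ and $A$.

The first lemma shows that every state lies on a trajectory defined for all times.

\begin{lemma}\label{lem back}
There are $\gamma,C>0$ with the following property.
For every $y^1\in H$, there is a solution $y\in C^0(\R;H)$ of $y'=Ay+Bu$ on $\R$ such that $y(0)=y^1$, $u=0$ on $(0,+\infty)$, and
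$$\sup_{t\in\R}e^{-\gamma|t|}\norm{y(t)}+\big\|e^{-\gamma|\cdot|}u\big\|_{L^2(\R;U)}\le C\norm{y^1}.$$
\end{lemma}

\begin{proof}
For $0<\tau<T_0$ we have
$$\Psi_{T_0}u=S_{A_0}(\tau)\Psi_{T_0-\tau}\big(u(\cdot+\tau)\big)+\Psi_\tau u.$$
By \ref{hyp1}, the operator $(x,u)\mapsto S_{A_0}(\tau)x+\Psi_\tau u$ therefore has a right inverse whose norm is bounded independently of $\tau$.
By \eqref{duhamel}, this operator differs from $(x,u)\mapsto S(\tau)x+\Phi_\tau u$ by $O(\tau)$ in norm.
Hence the latter has a bounded right inverse for some small $\tau$, which we fix.

Starting from $x_0=y^1$, we get by induction $x_k$ and $u_k$ such that
$$x_{k-1}=S(\tau)x_k+\Phi_\tau u_k, \qquad \norm{x_k}+\norm{u_k}\le C^k\norm{y^1}, \qquad k\ge1.$$
On $[-k\tau,-(k-1)\tau]$ let $y$ be the corresponding trajectory from $x_k$ to $x_{k-1}$.
For $t\ge0$ let $y(t)=S(t)y^1$.
The estimate holds for $\gamma$ large enough.
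\end{proof}

With $y$ and $u$ as in Lemma \ref{lem back}, define
\begin{align*}
\xi_+(\lambda)&=\int_0^{+\infty}e^{-\lambda t}y(t)\,dt, & v_+(\lambda)&=0, && \alpha>\gamma,\\
\xi_-(\lambda)&=-\int_{-\infty}^0e^{-\lambda t}y(t)\,dt, & v_-(\lambda)&=\int_{-\infty}^0e^{-\lambda t}u(t)\,dt, && \alpha<-\gamma.
\end{align*}
These functions are holomorphic. Taking the Laplace transform of the equation gives
\begin{equation}\label{xi pm}
(\lambda-A)\xi_\pm(\lambda)+Bv_\pm(\lambda)=y^1, \qquad \norm{\xi_\pm(\lambda)}\le\frac{C\norm{y^1}}{|\alpha|-\gamma}.
\end{equation}

The next lemma is the heart of the proof, and it is where the time $\nu T_0$ appears.
It is essential that its constants do not depend on $n$.

\begin{lemma}\label{lem bezout}
There are $\omega,\kappa,C>0$ and, for every $n\in\Z$, entire functions $d_n$, $X_n$, $Y_n$, with values in $\C$, $\lin{H}$, $\lin{H,U_2}$ respectively, such that $d_n(\omega+in)=1$ and, for all $\lambda\in\C$,
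\begin{equation}\label{bezout}
d_n(\lambda)\Id=(\lambda-A)X_n(\lambda)+BY_n(\lambda),
\end{equation}
\begin{equation}\label{bezout bounds}
\begin{aligned}
|d_n(\lambda)|+\norm{Y_n(\lambda)}&\le C(1+|\lambda-in|)^\kappa e^{\nu T_0\alpha_+},\\
\norm{X_n(\lambda)}&\le C(1+|\lambda-in|)^\kappa e^{(m+1)T_0\alpha_+}.
\end{aligned}
\end{equation}
Moreover, $\ker(\lambda-A^*)\cap\ker B^*$ is finite dimensional for every $\lambda \in \C$.
\end{lemma}

Its proof uses two estimates.
The first is classical, see \cite[Section IV.1 and Theorem V.5.1]{GK69}.
If $N$ is a trace class operator with singular values $s_1(N)\ge s_2(N)\ge\cdots$ and $\Id+N$ is invertible, then
\begin{equation}\label{GK}
\max\Big(|\det(\Id+N)|,\ \norm{\det(\Id+N)(\Id+N)^{-1}}\Big)\le\prod_{j\ge1}\big(1+s_j(N)\big).
\end{equation}
The second is proved in Appendix \ref{appendix}, and concerns $V_\lambda$ and $\ell_\lambda$ acting on $L^2(0,T_0;U_1)$.
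Let $\omega\ge1$.
There is $C>0$ such that, for all $\lambda\in\C$ and $\mu\in\omega+i\R$, some operator $\widetilde V_\lambda$ on this space satisfies
\begin{equation}\label{trace estim}
\widetilde V_\lambda=V_\lambda \text{ on } \ker\ell_\lambda, \qquad \|\widetilde V_\lambda\|\le C, \qquad \|\widetilde V_\lambda-V_\mu\|_1\le C\log(2+|\lambda-\mu|).
\end{equation}
Here $\norm{\cdot}_1$ is the trace norm.

\begin{proof}[Proof of Lemma \ref{lem bezout}]
All operators are taken on the time interval $(0,T_0)$, and we omit the index $T_0$.
By \ref{hyp1} and \ref{hyp2}, the map $(u_1,u_2)\mapsto\Psi u_1+\Phi u_2$ on $L^2(0,T_0;U_1)\times L^2(0,T_0;U_2)$ is a compact perturbation of a surjection.
Its range is thus closed and of finite codimension.
Hence there are $L_j\in\lin{H,L^2(0,T_0;U_j)}$, $j=1,2$, and an operator $F\in\lin{H}$ of finite rank $k$ such that
\begin{equation}\label{right inv}
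\Id=\Psi L_1+\Phi L_2+F.
\end{equation}
We fix $\omega\ge1$, larger than the growth bound of $S_{A_0}$, such that
\begin{equation}\label{omega}
\norm{K(\mu-A_0)^{-1}(\Psi L_1+F)}\le\frac12, \qquad \forall\mu\in\omega+i\R.
\end{equation}
Let $\mu=\omega+in$ and $D_\mu=(\mu-A_0)^{-1}B$.
By admissibility, $D_\mu$ is bounded in $\lin{U,H}$ uniformly in $n$ \cite[Proposition 4.4.6]{TW09}.
All the constants below are independent of $n$ and $\lambda$.

Set $J(\lambda)=D_\mu\ell_\lambda L_1+(\mu-A_0)^{-1}F$. Then
$$B\ell_\lambda L_1+F=(\mu-A_0)J(\lambda)=(\lambda-A)J(\lambda)+(K+\mu-\lambda)J(\lambda).$$
We insert \eqref{ibp}, for both $\Psi$ and $\Phi$, into \eqref{right inv}.
Using the last identity and $\lambda-A_0=(\lambda-A)+K$, we obtain
\begin{equation}\label{M eq}
M(\lambda)=(\lambda-A)X(\lambda)+B\ell_\lambda L_2,
\end{equation}
where
\begin{align*}
M(\lambda)&=\Id+K\Psi V_\lambda L_1-(K+\mu-\lambda)J(\lambda),\\
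X(\lambda)&=J(\lambda)-\Psi V_\lambda L_1-\Phi V_\lambda L_2.
\end{align*}
Note that $\norm{X(\lambda)}+\norm{\ell_\lambda L_2}\le Ce^{T_0\alpha_+}$.
By \eqref{ibp} again,
$$M(\mu)=\Id-K(\mu-A_0)^{-1}(\Psi L_1+F).$$
Hence $\norm{M(\mu)^{-1}}\le2$ by \eqref{omega}.

Since $\dim U_1<\infty$, the operator $V_\lambda$ on $L^2(0,T_0;U_1)$ is an entire function of $\lambda$ in the Hilbert-Schmidt norm.
Therefore $V_\lambda-V_\mu=(\lambda-\mu)V_\lambda V_\mu$ is entire in the trace norm.
So is $J(\lambda)$, which is a constant operator of finite rank plus an entire function that factors through $U_1$.
It follows that
$$M(\mu)^{-1}M(\lambda)=\Id+N(\lambda),$$
where $N$ is entire in the trace norm and $N(\mu)=0$.
In particular, $M(\lambda)$ is a Fredholm operator.
By \eqref{M eq}, its range is orthogonal to $\ker(\overline\lambda-A^*)\cap\ker B^*$.
This proves the last assertion of the lemma.

To estimate $N$, we write $N=N_1+N_2+N_3$, with
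\begin{align*}
M(\mu)N_1&=K\Psi(\widetilde V_\lambda-V_\mu)L_1+KD_\mu\ell_\mu L_1,\\
M(\mu)N_2&=K\Psi(V_\lambda-\widetilde V_\lambda)L_1-(K+\mu-\lambda)D_\mu\ell_\lambda L_1,\\
M(\mu)N_3&=(\lambda-\mu)(\mu-A_0)^{-1}F.
\end{align*}
Let $\varrho=2+|\lambda-\mu|$. By \eqref{trace estim},
$$\norm{N_1}_1\le C\log\varrho, \qquad \norm{N_2}\le C\varrho\, e^{T_0\alpha_+}, \qquad \norm{N_3}\le C\varrho.$$
The operator $N_3$ has rank at most $k$.
The operator $N_2$ vanishes on $\ker(\ell_\lambda L_1)$, so it has rank at most $m$.
Consequently, for all $j\ge1$,
$$s_j(N)\le\norm{N}, \qquad s_{m+j}(N)\le\norm{N_1+N_3}, \qquad s_{m+k+j}(N)\le s_j(N_1).$$
This yields, for some $\kappa>0$,
\begin{equation}\label{prod}
\prod_{j\ge1}\big(1+s_j(N)\big)\le(1+\norm{N})^m(1+\norm{N_1+N_3})^ke^{\norm{N_1}_1}\le C\varrho^\kappa e^{mT_0\alpha_+}.
\end{equation}

Let $d_n(\lambda)=\det(\Id+N(\lambda))$.
This function is entire and $d_n(\mu)=1$, so its zeros are isolated.
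Away from these zeros, $M^\sharp=d_nM^{-1}$ is holomorphic.
By \eqref{GK} and \eqref{prod},
$$|d_n(\lambda)|+\|M^\sharp(\lambda)\|\le C\varrho^\kappa e^{mT_0\alpha_+}.$$
Thus $M^\sharp$ extends to an entire function with the same bound.
Multiplying \eqref{M eq} on the right by $M^\sharp$ gives \eqref{bezout}, with $X_n=XM^\sharp$ and $Y_n=\ell_\lambda L_2M^\sharp$.
If $U_2\neq\ens{0}$, then $\nu=m+1$.
If $U_2=\ens{0}$, then $\nu=m$ and $Y_n=0$.
In both cases \eqref{bezout bounds} holds.
\end{proof}

We now use Lemma \ref{lem bezout} to steer the system onto its exponential trajectories.

\begin{lemma}\label{lem expo}
Let $T>\nu T_0$.
There are sequences $g_n\in C_c^\infty((0,T);\C)$ and $G_n\in C_c^\infty((0,T);\lin{H,U})$, $n\in\Z$, bounded in $C^1$, with the following properties.
The functions $h_n(\zeta)=\int_0^Te^{\zeta t}g_n(t)\,dt$ satisfy $h_n(\omega)=1$.
Whenever $\lambda \in \C$ and $(\eta,w)\in H\times U$ satisfy $(\lambda-A)\eta+Bw=0$, we have
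\begin{equation}\label{expo}
h_n(\lambda-in)\,\eta=\Phi_T\Big(e^{-in\cdot}\big[G_n\eta-(V_{\lambda-in}g_n)w\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\rho\in C_c^\infty(0,T-\nu T_0)$ such that $\widehat\rho(\zeta)=\int e^{\zeta t}\rho(t)\,dt$ equals $1$ at $\zeta=\omega$.
By \eqref{bezout bounds} and the Paley-Wiener-Schwartz theorem,
$$\widehat\rho(\zeta)\,(d_n,X_n,Y_n)(\zeta+in)=\int_\R e^{\zeta t}(g_n,Z_n,G_n)(t)\,dt.$$
Here $g_n$, $Z_n$, $G_n$ are smooth and compactly supported, and the supports of $g_n$ and $G_n$ lie in $(0,T)$.
Indeed, these functions are defined by Fourier inversion on $\re\zeta=0$, which bounds them in $C^1$ uniformly in $n$.
The statement on supports follows by applying the scalar theorem to matrix coefficients.
Clearly $h_n(\omega)=1$.

In the time variable, \eqref{bezout} reads
$$g_n\Id=-Z_n'+(in-A)Z_n+BG_n.$$
For $\eta\in H$ we have, in $D(A^*)'$,
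$$e^{-int}S(t)\big(-Z_n'(t)+(in-A)Z_n(t)\big)\eta=-\frac{d}{dt}\big(e^{-int}S(t)Z_n(t)\eta\big).$$
By the same theorem, the support of $Z_n$ lies in $(0,+\infty)$.
Integration over $(0,+\infty)$ therefore gives
\begin{equation}\label{CH}
\int_0^Te^{-int}g_n(t)S(t)\eta\,dt=\Phi_T\big(e^{-in\cdot}G_n\eta\big).
\end{equation}

Now let $(\lambda-A)\eta+Bw=0$ and $\psi=e^{-in\cdot}V_{\lambda-in}g_n$.
Then $\psi'+\lambda\psi=-e^{-in\cdot}g_n$, $\psi(0)=h_n(\lambda-in)$ and $\psi(T)=0$.
An integration by parts gives
$$-\Phi_T(\psi w)=\int_0^T\psi(t)S(t)(\lambda-A)\eta\,dt=h_n(\lambda-in)\eta-\int_0^Te^{-int}g_n(t)S(t)\eta\,dt.$$
Together with \eqref{CH}, this is \eqref{expo}.
\end{proof}

The following elementary lemma controls the zeros of the functions $h_n$.

\begin{lemma}\label{lem div}
Let $R\subset\C$ be compact and let $h_n$ be as in Lemma \ref{lem expo}.
There are $r\in\mathbb{N}$, $C>0$ and monic polynomials $p_n$ of degree $r_n\le r$ such that $|p_n|\le C|h_n|$ on $R$ for all $n\in\Z$.
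\end{lemma}

\begin{proof}
The $h_n$ are uniformly bounded on compact sets.
By Montel's theorem, the closure of $\ens{h_n}$ for locally uniform convergence is compact.
Any $h$ in this closure satisfies $h(\omega)=1$.
So there is an open disc $D\supset R$ such that $h$ has no zero on $\partial D$.

By Rouch\'e's theorem, all $\tilde h$ in some neighborhood of $h$ have the same number of zeros in $D$.
They also satisfy a common positive lower bound for $|\tilde h|$ on $\partial D$.
Let $p$ be the monic polynomial whose roots are the zeros of $\tilde h$ in $D$, with multiplicities.
Then $p/\tilde h$ is holomorphic in $D$ and bounded on $\partial D$, hence in $D$, uniformly in $\tilde h$.
Finitely many such neighborhoods cover the family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} \ref{item a}]
Let first $y^1=\Phi_Tu$, where $T>0$ is arbitrary, and extend $u$ by zero.
By \eqref{ibp}, equation \eqref{FH eq} is solved by
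$$\xi(\lambda)=-\Phi_TV_\lambda u=-\int_0^Te^{\lambda s}\,\Phi_T\big(u(\cdot+s)\big)\,ds, \qquad v(\lambda)=\int_0^Te^{\lambda s}u(s)\,ds.$$
Plancherel's theorem shows that $(\xi,v)\in W(\Sigma_a)$ for every $a$.
Thus $\range\Phi_T\subset\FH$.

Conversely, let $y^1\in\FH$ and $T>\nu T_0$.
Set $a=\gamma+2$, and let $(\xi^0,v^0)\in W(\Sigma_a)$ solve \eqref{FH eq}.
Choose $\phi\in C_c^\infty(-a,a)$ equal to $1$ on $[-\gamma-1,\gamma+1]$, and define
$$(\xi,v)=\phi(\alpha)(\xi^0,v^0)+(1-\phi(\alpha))(\xi_\pm,v_\pm), \qquad \pm\alpha\ge0.$$
By \eqref{xi pm}, this is a smooth solution of \eqref{FH eq} on the whole plane.
It belongs to $W(\Sigma_a)$ by Lemma \ref{lem back} and Plancherel's theorem.
With $\dbar=\frac12(\partial_\alpha+i\partial_\beta)$, set
$$(\eta,w)=\frac1\pi\,\dbar(\xi,v).$$
This map is supported in $\Sigma_a$, and all its derivatives are square integrable.
Applying $\dbar$ to \eqref{FH eq} gives
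\begin{equation}\label{homog}
(\lambda-A)\eta(\lambda)+Bw(\lambda)=0.
\end{equation}
Observe that \eqref{homog} is preserved by $\dbar$ and by multiplication by scalar functions.

We first recover $y^1$ from $\eta$.
Let $\theta\in C_c^\infty(\R)$ with $\theta(0)=1$. For $0<\varepsilon\le1$, set
$$y^1_\varepsilon=\iint\theta(\varepsilon\beta)\eta(\lambda)\,d\alpha\,d\beta.$$
Integrating by parts on $\Sigma_a$, we find
$$y^1_\varepsilon=\frac1{2\pi}\int_\R\theta(\varepsilon\beta)\big(\xi_+(a+i\beta)-\xi_-(-a+i\beta)\big)\,d\beta-\frac{i\varepsilon}{2\pi}\iint_{\Sigma_a}\theta'(\varepsilon\beta)\xi(\lambda)\,d\alpha\,d\beta.$$
The last term is $O(\sqrt\varepsilon)$ by the Cauchy-Schwarz inequality.
In the first term,
$$\xi_+(a+i\beta)-\xi_-(-a+i\beta)=\int_\R e^{-i\beta t}e^{-a|t|}y(t)\,dt$$
is the Fourier transform of a bounded, continuous and integrable function.
The first term is the value at $t=0$ of the convolution of this function with an approximate identity.
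Hence
\begin{equation}\label{limit}
y^1_\varepsilon\longrightarrow y(0)=y^1 \quad\text{in } H \text{ as } \varepsilon\to0.
\end{equation}

We next reach $y^1_\varepsilon$ with a control that is bounded independently of $\varepsilon$.
Let $\chi\in C_c^\infty(-1,1)$ satisfy $\sum_{n\in\Z}\chi(\beta-n)=1$, and set
$$(\eta_n,w_n)=\theta(\varepsilon\beta)\chi(\beta-n)(\eta,w).$$
These maps satisfy \eqref{homog}, and only finitely many of them are nonzero.
They are supported in $in+R$, where $R=[-a,a]+i[-1,1]$.

Let $p_n$ be given by Lemma \ref{lem div}.
We use a known device for dividing by a holomorphic function (compare \cite{Ma04}).
Since $\dbar^{r_n}\overline{p_n}=r_n!$, integration by parts gives
$$\iint\eta_n\,d\alpha\,d\beta=\iint c_n(\lambda)\,h_n(\lambda-in)\,\dbar^{r_n}\eta_n(\lambda)\,d\alpha\,d\beta,
\qquad
c_n(\lambda)=\frac{(-1)^{r_n}}{r_n!}\,\frac{\overline{p_n(\lambda-in)}}{h_n(\lambda-in)}.$$
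Here $|c_n|\le C$ almost everywhere on $in+R$.
We apply \eqref{expo} to $\dbar^{r_n}(\eta_n,w_n)(\lambda)$ for each $\lambda$, and sum over $n$.
This gives $y^1_\varepsilon=\Phi_Tu_\varepsilon$, where
$$u_\varepsilon=\sum_ne^{-in\cdot}f_n, \qquad
f_n=\iint c_n(\lambda)\Big[G_n\,\dbar^{r_n}\eta_n(\lambda)-(V_{\lambda-in}g_n)\,\dbar^{r_n}w_n(\lambda)\Big]\,d\alpha\,d\beta.$$
The functions $G_n$ and $V_\zeta g_n$, for $n\in\Z$ and $\zeta\in R$, are bounded in $C^1([0,T])$ and vanish at $t=T$.
Thus $f_n\in H^1(0,T;U)$ and $f_n(T)=0$.
The Leibniz formula and the Cauchy-Schwarz inequality on $in+R$ give
\begin{equation}\label{sum fn}
\sum_n\norm{f_n'}_{L^2(0,T;U)}^2\le C\sum_{j=0}^r\iint_{\Sigma_a}\big\|\dbar^j(\eta,w)\big\|^2\,d\alpha\,d\beta,
\end{equation}
with $C$ independent of $\varepsilon$.

Finally, $u_\varepsilon(t)=-\int_t^T\sum_ne^{-int}f_n'(s)\,ds$.
By the Cauchy-Schwarz inequality and Parseval's identity,
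$$\norm{u_\varepsilon}_{L^2(0,T;U)}^2\le T\int_0^T\!\!\int_0^T\Big\|\sum_ne^{-int}f_n'(s)\Big\|^2dt\,ds\le T(T+2\pi)\sum_n\norm{f_n'}_{L^2(0,T;U)}^2.$$
By \eqref{sum fn}, the family $(u_\varepsilon)$ is bounded.
It has a weak limit $u$ along some sequence $\varepsilon\to0$, and \eqref{limit} gives $\Phi_Tu=y^1$.
\end{proof}

The second item follows from a completeness argument in the tradition of Keldysh (see \cite[Chapter V]{GK69}).

\begin{proof}[Proof of Theorem \ref{thm main} \ref{item b}]
Let $\mathcal N=\FH^\perp$.
Since $S(t)\range\Phi_T\subset\range\Phi_{T+t}$, item \ref{item a} shows that $\FH$ is invariant under $S(t)$.
So $\mathcal N$ is invariant under $S(t)^*$.
The generator $G$ of the restricted semigroup is the restriction of $A^*$ to $D(A^*)\cap\mathcal N$.

By \ref{item a}, a vector $z\in D(A^*)$ belongs to $\mathcal N$ if and only if $B^*S(t)^*z=0$ for all $t\ge0$.
In particular $B^*=0$ on $D(G)$.
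If $z$ is a root vector of $A^*$ for the eigenvalue $\lambda$, then
$$S(t)^*z=e^{\lambda t}\sum_j\frac{t^j}{j!}(A^*-\lambda)^jz.$$
Hence $E_\lambda$ is exactly the root subspace of $G$ at $\lambda$, and $\sigma_F$ is the set of eigenvalues of $G$.

Let $z\in D(G)$. We take the scalar product with $z$ of the identity in \eqref{xi pm}, written at $\overline\lambda$ for $y^1=z$. This gives
\begin{equation}\label{res G}
\norm{z}\le\frac{C}{|\alpha|-\gamma}\norm{(\lambda-G)z}, \qquad |\alpha|>\gamma.
\end{equation}
Thus $\sigma_F\subset\overline{\Sigma_\gamma}$.

Set $\delta(\lambda)=\overline{d_0(\overline\lambda)}$ and $Z(\lambda)=X_0(\overline\lambda)^*|_{\mathcal N}$.
These are entire functions of exponential type, and $\delta\not\equiv0$.
The adjoint of \eqref{bezout} gives
$$Z(\lambda)(\lambda-G)z=\delta(\lambda)z, \qquad \forall z\in D(G).$$
So $Z(\lambda)=\delta(\lambda)(\lambda-G)^{-1}$ for large $\alpha$.
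For $z\in\mathcal N$, the entire function $\lambda\mapsto\big(Z(\lambda)z,\,\lambda Z(\lambda)z-\delta(\lambda)z\big)$ therefore takes its values in the graph of $G$ for large $\alpha$.
As this graph is a closed subspace, the same holds for all $\lambda$.
We conclude that
$$(\lambda-G)^{-1}=Z(\lambda)/\delta(\lambda) \qquad \text{whenever } \delta(\lambda)\neq0.$$
Thus $\sigma_F$ has no accumulation point, and each $\lambda\in\sigma_F$ is a pole of the resolvent of $G$, of some order $p$.
Then $E_\lambda=\ker(\lambda-G)^p$.
This space is finite dimensional because $\ker(\lambda-G)$ is, by Lemma \ref{lem bezout}.

It remains to show that a vector $z\in\mathcal N$ orthogonal to all the $E_\lambda$ is zero.
The principal parts of the resolvent take their values in the root subspaces.
Hence
$$f(\lambda)=\langle(\lambda-G)^{-1}z,z\rangle$$
is entire.
An entire quotient of two entire functions of exponential type is of exponential type \cite[Lecture 11]{L96}, so $f$ is.
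By \eqref{res G}, $|f(\lambda)|\le C/(|\alpha|-\gamma)$ for $|\alpha|>\gamma$.
The Phragm\'en-Lindel\"of principle then shows that $f$ is also bounded on $\Sigma_{\gamma+1}$.
So $f$ is constant, and this constant is $0$.
Finally, $\norm{z}^2=\lim_{\lambda\to+\infty}\lambda f(\lambda)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} \ref{item c}]
Let $H_c=\overline\FH$ and fix $T>\nu T_0$.
Assume that $\FH=H_c$, and let $z\in D(A^*)$.
By the open mapping theorem, $\Pi z=\Phi_Tu$ with $\norm{u}\le C\norm{\Pi z}$.
Identity \eqref{ibp} at $\overline\lambda$ gives
$$\norm{\Pi z}^2=\langle\Phi_Tu,z\rangle=-\langle\Phi_TV_{\overline\lambda}u,\Pi(\lambda-A^*)z\rangle+\langle\ell_{\overline\lambda}u,B^*z\rangle.$$
Inequality \eqref{FH Pi} follows.

Conversely, assume \eqref{FH Pi} and fix $a>0$.
For $\lambda_0\in\Sigma_{a+1}$, the map
$$\big(\Pi(\overline{\lambda_0}-A^*)z,\,B^*z\big)\longmapsto\Pi z, \qquad z\in D(A^*),$$
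extends to an operator $H_c\times U\to H_c$.
Its norm is at most some $C\ge1$ independent of $\lambda_0$.
Its adjoint $(P_0,Q_0)$ satisfies $(\lambda_0-A)P_0+BQ_0=\Id$ on $H_c$.
For $|\lambda-\lambda_0|<1/(2C)$, the pair $(P,Q)(\lambda)=(P_0,Q_0)(\Id+(\lambda-\lambda_0)P_0)^{-1}$ then solves
\begin{equation}\label{PQ}
(\lambda-A)P(\lambda)+BQ(\lambda)=\Id \quad\text{on } H_c.
\end{equation}
We glue these local solutions with a partition of unity made of the translates of one function along a fine lattice.
The result is a smooth solution of \eqref{PQ} on $\Sigma_a$, bounded together with each of its derivatives.

Let $y^1\in H_c$ and $x(\beta)=(\gamma+1+i\beta-A)^{-1}y^1$.
This function takes its values in the invariant subspace $H_c$.
By Plancherel's theorem, all its derivatives belong to $L^2(\R;H)$.
We have $y^1=(\lambda-A)x+(\gamma+1-\alpha)x$. Therefore
$$\xi=x+(\gamma+1-\alpha)Px, \qquad v=(\gamma+1-\alpha)Qx$$
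is a solution of \eqref{FH eq} in $W(\Sigma_a)$.
Hence $y^1\in\FH$.
\end{proof}

We end this section with the critical time.
The idea is that a lack of controllability forces the observations to be mean-periodic.

\begin{proof}[Proof of Theorem \ref{thm crit}]
We take $U=\C$.
The operator $\Phi_{T_0}$ is a compact perturbation of the surjection $\Psi_{T_0}$.
So it has closed range and the same index as $\Psi_{T_0}$, which belongs to $[0,+\infty]$ \cite[Theorem IV.5.26]{K76}.
By Theorem \ref{thm main} \ref{item a} and \ref{item b}, it suffices to prove that any $z\neq0$ orthogonal to $\range\Phi_{T_0}$ is orthogonal to $\range\Phi_T$ for all $T$.

If such a $z$ exists, then $\Phi_{T_0}$ is not onto.
Its index being nonnegative, there is $u\neq0$ with $\Phi_{T_0}u=0$.
Let $f\in L^2_{\rm loc}([0,+\infty))$ be defined by
$$\langle\Phi_Tw,z\rangle=\int_0^Tw(s)f(s)\,ds, \qquad \forall T>0,\ \forall w\in L^2(0,T).$$
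Then $f=0$ on $(0,T_0)$. For every $t\ge0$,
$$0=\langle S(t)\Phi_{T_0}u,z\rangle=\int_0^{T_0}u(s)f(t+s)\,ds=\int_0^{\min(t,T_0)}u(T_0-s)f(T_0+t-s)\,ds.$$
So the convolution on $[0,+\infty)$ of $u(T_0-\cdot)$, extended by zero, with $f(T_0+\cdot)$ vanishes identically.
By Titchmarsh's theorem \cite{T26}, one of the two factors is zero.
Since $u\neq0$, we obtain $f=0$.
\end{proof}

\section{An example}\label{sect example}

Boundary controlled equations in one space dimension typically have finitely many inputs.
Once such an equation is known to be exactly controllable with an admissible control operator, Theorem \ref{thm main} applies to all its bounded perturbations.
We illustrate this with
\begin{equation}\label{transport}
\left\{\begin{array}{ll}
y_t+y_x=Ky &\text{in } (0,T)\times(0,1),\\
y(t,0)=u(t) &\text{in } (0,T),
\end{array}\right.
\end{equation}
where $K$ is any bounded operator on $H=L^2(0,1)$.
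Besides the integral operators of \cite{CHO16}, this includes noncompact terms such as $(Ky)(x)=b(x)\,y(x+h \bmod 1)$ with $b\in L^\infty(0,1)$.

Here $U=\C$ and
$$A_K^*z=z'+K^*z, \qquad D(A_K^*)=\ens{z\in H^1(0,1) : z(1)=0}, \qquad B^*z=z(0).$$
The map $\Psi_1$ is the identity of $L^2(0,1)$.
So \ref{hyp1} and \ref{hyp2} hold with $T_0=\nu=1$.

\begin{theorem}\label{thm transport}
Let $K\in\lin{L^2(0,1)}$ and $T>1$.
System \eqref{transport} is approximately controllable in time $T$ if and only if, for every $\lambda\in\C$, the equation $z'+K^*z=\lambda z$ has no nonzero solution in $H^1_0(0,1)$.
It is exactly controllable in time $T$ if and only if there is $c>0$ such that
\begin{equation}\label{test transport}
\norm{z'+K^*z-\lambda z}\ge c\norm{z}, \qquad \forall\lambda\in\C,\ \forall z\in H^1_0(0,1).
\end{equation}
This is the case whenever $\norm{K}<\pi$, and the constant $\pi$ is optimal.
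\end{theorem}

\begin{proof}
The first statement is contained in Corollary \ref{cor}.
For $z\in H^1_0(0,1)$, the Poincar\'e inequality gives
\begin{equation}\label{poincare}
\norm{z'-\lambda z}^2=\big\|(e^{-i\beta x}z)'\big\|^2+\alpha^2\norm{z}^2\ge(\pi^2+\alpha^2)\norm{z}^2.
\end{equation}
Thus the inequality in \eqref{test transport} always holds for large $|\alpha|$, and \eqref{FH unif} implies \eqref{test transport}.

Conversely, any $z\in D(A_K^*)$ can be written as $z=z_0+z(0)\varphi$, with $z_0\in H^1_0(0,1)$ and $\varphi(x)=e^{i\beta x}(1-x)$.
Both $\norm{\varphi}$ and $\norm{(\lambda-A_K^*)\varphi}$ are bounded for $\lambda\in\Sigma_a$.
So \eqref{test transport}, applied to $z_0$, gives \eqref{FH unif}.

If $\norm{K}<\pi$, then \eqref{poincare} gives \eqref{test transport} with $c=\pi-\norm{K}$.
Finally, let $K^*z=-2\pi\langle z,\sin(\pi\cdot)\rangle\cos(\pi\cdot)$.
Then $\norm{K}=\pi$, and $z=\sin(\pi\cdot)$ solves $z'+K^*z=0$.
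\end{proof}

\section{Additional comments}\label{sect comments}

We first show what can happen without compactness, already for a single input.
Let $H=\ell^2(\Z)$, $A_0=\operatorname{diag}(in)$ and $Bu=(u)_{n\in\Z}$, so that $T_0=2\pi$.
Let $A_K=\operatorname{diag}(i\lambda_n)$, where $(\lambda_n-n)_n$ is a bounded real sequence.

Take $\lambda_{2k}=2k$ and $\lambda_{2k+1}=2k+\varepsilon_k$, with $0\le\varepsilon_k\le1$.
If all the $\varepsilon_k$ vanish, then $\sigma_F$ is infinite.
If they are all positive, then
$$\FH=\Big\{y^1\in\ell^2(\Z) : \ \sum_k\varepsilon_k^{-2}\,|y^1_{2k+1}-y^1_{2k}|^2<\infty\Big\}.$$
Indeed, \eqref{FH eq} forces $y^1_n=v(i\lambda_n)$, and the Sobolev inequality gives one inclusion.
For the other, on $\ens{2k-\frac34<\beta<2k+\frac74}$ take for $v$ the complex affine function that has the required values at $i\lambda_{2k}$ and $i\lambda_{2k+1}$.
Set $\xi_n=(y^1_n-v)/(\lambda-i\lambda_n)$ there, and glue these local solutions.
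We recover the divided differences of \cite{BKL02}.
If $\inf_k\varepsilon_k=0$, the set $\FH$ is dense and not closed, so \eqref{FH unif} cannot be replaced by the condition $\sigma_F=\emptyset$.

We now prove the optimality statements announced in the introduction.

\begin{proposition}\label{prop opt}
\begin{enumerate}[(1)]
\item Let $m\ge1$ and $q\ge2$ be integers. There is a system with $\dim U=m+1$, satisfying \ref{hyp1} with $T_0=q$ and \ref{hyp2} with $\dim U_1=m$, such that $(A_K,B)$ is exactly controllable in time $(m+1)q-m$ and is not approximately controllable in any shorter time.
\item There is a system with $\dim U=\infty$, satisfying \ref{hyp1} and $\sigma_F=\emptyset$, such that $(A_K,B)$ is not approximately controllable in any time.
\item There are systems satisfying \ref{hyp1} and $\sigma_F=\emptyset$ such that $(A_K,B)$ is not approximately controllable in time $T_0$. One can take either $\dim U=1$ and $K$ bounded, or $\dim U=2$ and $K$ of rank one.
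\end{enumerate}
\end{proposition}

Letting $q\to\infty$ in (1), we see that neither $m+1$ nor $\dim U$ can be decreased in the definition of $\nu$.
When $\nu=1$, optimality is clear from \eqref{transport} with $K=0$.

\begin{proof}
(1) Let $E$ be the Hilbert space with orthonormal basis $(e_{j,k})_{0\le j\le m,\,1\le k\le q}$.
Define $D:\C^{m+1}\to E$ and $Q\in\lin{E}$ by
$$Du=\sum_{j=0}^mu_je_{j,1}, \qquad Qe_{j,k}=e_{j,k+1}\ \ (k<q), \qquad Qe_{0,q}=e_{1,2}, \qquad Qe_{j,q}=0\ \ (j\ge1).$$
Let $P$ exchange $e_{j,q}$ and $e_{j+1,1}$ for $1\le j\le m$, where $e_{m+1,1}$ stands for $e_{1,1}$, and fix the other basis vectors.
Set $\Gamma=\frac{i\pi}2(\Id-P)$, so that $e^\Gamma=P$.
On $H=L^2(0,1;E)$ we consider
$$y_t+y_x=\Gamma y, \qquad y(t,0)=Qy(t,1)+Du(t),$$
where $K$ is multiplication by $\Gamma$.
By the method of characteristics, the solution that starts from rest is
\begin{equation}\label{charac}
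y(T,x)=e^{x\Gamma}\sum_{0\le k<T-x}(QP)^kDu(T-x-k).
\end{equation}

The unperturbed solution is given by the same formula with $\Gamma=0$ and $P=\Id$.
This proves \ref{hyp1} with $T_0=q$.
If only the input $u_0$ acts, the unperturbed solution takes its values in $\operatorname{span}(e_{0,1},\dots,e_{0,q})\subset\ker\Gamma$ up to time $q$.
Hence $\Phi_q=\Psi_q$ on such controls, which proves \ref{hyp2}.

On the other hand, $QPe_{j,1}=0$ for $j\ge1$, while the orbit of $e_{0,1}$ under $QP$ begins with
$$e_{0,1},\dots,e_{0,q},\quad e_{1,2},\dots,e_{1,q},\quad \dots,\quad e_{m,2},\dots,e_{m,q}.$$
This list has $T_*=(m+1)q-m$ terms.
Together with $e_{1,1},\dots,e_{m,1}$, it forms a basis of $E$.
By \eqref{charac}, the system is exactly controllable in time $T_*$.
If $T<T_*$, then $e^{-x\Gamma}y(T,x)$ is orthogonal to $e_{m,q}$ for all $x\in(0,1)$ with $x>T-T_*+1$, whatever the control.

(2) We repeat the construction with $j\in\Z$ and $U=\ell^2(\Z)$.
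Now $Qe_{j,q}=0$ for all $j$, and $P$ exchanges $e_{j,q}$ and $e_{j+1,1}$ for all $j$.
Assumption \ref{hyp1} holds as before.
The operator $QP$ vanishes on $\range D$ and is a bilateral shift on $(\range D)^\perp$.
By \eqref{charac}, every reachable state satisfies $e^{-x\Gamma}y(x)\in\range D$, so these states are not dense.

If $A_K^*z=\lambda z$ and $B^*z=0$, then $z'+\Gamma^*z=\lambda z$, $z(1)=Q^*z(0)$ and $D^*z(0)=0$.
Thus $(QP)^*z(0)=e^\lambda z(0)$ with $z(0)\in(\range D)^\perp$.
A bilateral shift has no eigenvector, so $z=0$.

(3) For one input, we take the diagonal example above, with $(\lambda_n)$ an increasing enumeration of $\Z\cup\ens{1/2}$.
The eigenvalues are simple, so $\sigma_F=\emptyset$.
The Fourier expansion of $e^{-it/2}$ provides a nonzero $z\in\ell^2(\Z)$ with $\sum_nz_ne^{-i\lambda_nt}=0$ in $L^2(0,2\pi)$.
This means that $\Phi_{2\pi}^*z=0$.

For two inputs, we take $H=L^2(0,1)^2$, $T_0=1$ and
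$$\left\{\begin{array}{l}
\partial_ty_1+\partial_xy_1=0,\\[1mm]
\displaystyle\partial_ty_2+\partial_xy_2=-6\int_0^1\big(y_1(t,s)+(1-2s)y_2(t,s)\big)\,ds,\\[2mm]
y_1(t,0)=u_1(t), \qquad y_2(t,0)=u_2(t).
\end{array}\right.$$
A direct computation gives
$$\frac{d}{dt}\int_0^1\big(x\,y_1+x(1-x)\,y_2\big)\,dx=-y_1(t,1).$$
For a solution starting from rest, the right-hand side vanishes for $t<1$.
Hence $\range\Phi_1$ is orthogonal to $(x,x(1-x))$.

If $A_K^*z=\lambda z$ and $B^*z=0$, then $z\in H^1_0(0,1)^2$ and $z'-\lambda z=c\,(1,1-2x)$ for some constant $c$.
If $c\neq0$, this requires
$$\int_0^1e^{-\lambda x}dx=\int_0^1xe^{-\lambda x}dx=0.$$
The first integral vanishes only for $\lambda\in2i\pi\Z\setminus\ens{0}$, and then the second equals $-1/\lambda$.
So $c=0$ and $z=0$.
\end{proof}

Finally, when $A_0$ generates a group, the control operator can be changed as well.
This covers systems from which some of the controls have been removed.

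\begin{theorem}\label{thm group}
Assume that $A_0$ generates a $C_0$-group, that $\dim U=m<\infty$, and that $(A_0,B)$ is exactly controllable in time $T_0$.
Let $K\in\lin{H}$, and let $\widetilde B$ be any admissible control operator for $A_0$, defined on any Hilbert space.
Then \ref{item a}, \ref{item b} and \ref{item c} of Theorem \ref{thm main} hold for $(A_K,\widetilde B)$, with $\nu=m$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm main} uses \ref{hyp1} and \ref{hyp2} only through Lemmas \ref{lem back} and \ref{lem bezout}.
The first holds for $\widetilde B$ with $u=0$, since $A_K$ generates a group.
For the second, we apply it to $B$ with $U_2=\ens{0}$.
Then $B$ appears neither in \eqref{bezout} nor in \eqref{M eq}.
So the conclusions of that lemma hold for $\widetilde B$, with $Y_n=0$.
\end{proof}

\appendix
\section{Proof of the estimate \texorpdfstring{\eqref{trace estim}}{}}\label{appendix}

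Let $\Delta$ be the operator $-d/dt$ on $L^2(0,T_0;U_1)$, with either periodic or antiperiodic boundary conditions.
It is skew-adjoint.
Its eigenvalues are $i\pi k/T_0$, with $k$ even in the first case and odd in the second, and each has multiplicity $m$.
Given $\lambda \in \C$, we choose a boundary condition for which the distance from $\lambda$ to the spectrum is at least $\pi/(2T_0)$.
We set
$$\widetilde V_\lambda=(\Delta-\lambda)^{-1}.$$
Then $\|\widetilde V_\lambda\|\le2T_0/\pi$.

If $\ell_\lambda u=0$, then $\psi=V_\lambda u$ vanishes at both ends of the interval and satisfies $-\psi'-\lambda\psi=u$.
Hence $\psi=\widetilde V_\lambda u$.
For the same reason, $(\Delta-\mu)^{-1}-V_\mu$ vanishes on $\ker\ell_\mu$, so it has rank at most $m$.
Its norm is bounded for $\re\mu=\omega$, and therefore so is its trace norm.

It remains to estimate
$$\norm{(\Delta-\lambda)^{-1}-(\Delta-\mu)^{-1}}_1=m\sum_{\zeta}\frac{|\lambda-\mu|}{|\zeta-\lambda|\,|\zeta-\mu|},$$
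where $\zeta$ runs over the spectrum of $\Delta$.
Let $b_\zeta$ be the smaller of $|\zeta-\lambda|$ and $|\zeta-\mu|$.
The larger one is at least $\max(b_\zeta,|\lambda-\mu|/2)$.
So each term of the sum is at most $\min(2/b_\zeta,\,|\lambda-\mu|/b_\zeta^2)$.

We have $b_\zeta\ge\min(1,\pi/(2T_0))$.
Moreover, for every $t>0$, at most $C(1+t)$ of the $b_\zeta$ are less than or equal to $t$.
Hence the $j$-th smallest of them is at least $cj$, where $c>0$ depends only on $T_0$.
The sum is therefore bounded by
$$C\sum_{j\ge1}\min\Big(\frac1j,\frac{|\lambda-\mu|}{j^2}\Big)\le C\log(2+|\lambda-\mu|).$$
This proves \eqref{trace estim}.

\end{document}
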